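# A Cube-Root Law for Weak Dependence: Distribution Learning under Dobrushin's Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning an arbitrary distribution of $p$ discrete variables requires $e^{\Theta(p)}$ samples. We determine how much weak dependence helps when nothing is assumed about the form or order of the interactions. Suppose the total influence on each variable is at most $\alpha$. For every $\alpha<1$, which is Dobrushin's condition, the logarithm of the sample complexity at total variation error $\varepsilon$ is $(p/\varepsilon^2)^{1/3}$, up to a factor $O(\log^{2/3}p)$. That factor becomes a constant when the conditional probabilities are bounded below. For every $\alpha>1$, exponentially many samples are needed. Our estimator regresses each variable on its predecessors in a random order. A convex version runs in time $\exp\{\widetilde O((p/\varepsilon^2)^{1/3})\}$, and we give a statistical query lower bound that matches its exponent when the conditional probabilities are bounded below.

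## 1. Introduction

Estimating a joint distribution is a basic step in generative modeling, imputation and probabilistic inference. For $p$ variables with $q$ values each, total variation error $\varepsilon$ costs on the order of $q^p/\varepsilon^2$ samples (Han et al., 2015). With $n$ observations, one can therefore handle only $p=O(\log n)$ variables. The usual remedy is to assume that the variables interact in small groups, as in sparse Bayesian networks and Markov random fields of bounded order.

A different assumption is that the interactions are weak. Its classical form is the condition of Dobrushin (1970): the influences of all other variables on any one variable sum to at most $\alpha<1$. This condition alone gives rapid mixing of the Gibbs sampler (Dyer et al., 2009) and generalization bounds for dependent data (Dagan et al., 2019). It permits interactions of every order, and the distributions satisfying it form a set of full dimension $q^p-1$.

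Does Dobrushin's condition alone make a distribution learnable from subexponentially many samples? To our knowledge, no $e^{o(p)}$ upper bound was known. Approximation by a sparse network does not readily give one. Keeping the $s$ most influential parents bounds the squared error by $O(1/s)$ per variable, and these errors add over $p$ variables.

In this paper, we answer the question and identify the exponent. Write $k_*=(p/\varepsilon^2)^{1/3}$.

- For $\alpha<1$, a sample of size $\exp\{O(k_*\log^{2/3}p)\}$ suffices, and one of size $\exp\{\Omega(k_*)\}$ is necessary. If the conditional probabilities are bounded below, the sample complexity is $\exp\{\Theta(k_*)\}$.
- In the latter case, a convex program learns the distribution in time $(2+p/k_*)^{O(k_*)}$. Every statistical query algorithm has complexity $(2+p/k_*)^{\Omega(k_*)}$.
- For $\alpha>1$, the sample complexity at small constant error is $e^{\Theta(p)}$.

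Thus Dobrushin's threshold is also the threshold for subexponential learning.

### 1.1 Related Work

Ising models and Markov random fields of bounded order can be learned efficiently under degree or width bounds (Bresler, 2015; Klivans and Meka, 2017; Hamilton et al., 2017). Devroye et al. (2020) give minimax rates for Ising models, and Diakonikolas et al. (2021) learn them robustly under Dobrushin's condition. These results use the bounded order of the interactions, which we do not assume.

Our estimator uses two existing devices. Huang et al. (2026) fit the one-hot conditional probabilities in the chain rule by separate regressions, and obtain rates when each variable has boundedly many parents. Uria et al. (2014) train autoregressive models over random orders. Our contribution to the upper bound is an approximation theorem for these conditional probabilities under weak dependence alone.

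Low-degree approximation under non-product measures has been developed for supervised learning by Chandrasekaran et al. (2026) and Feng et al. (2026). For distribution learning we need squared error $O(1/p)$ per variable and a sharp count of features, which lead us to a weighted degree. Our main lemma adapts a log-convexity argument of Klartag and Putterman (2021) from Gaussian noise to random erasures.

There are continuous counterparts. Bizeul (2027) proves Gaussian-rate polynomial approximation for strongly log-concave measures, and the preprint arXiv:2612.27425 obtains sample complexity $d^{\Theta(\sqrt d)}$ for a class of smooth laws on $\mathbb R^d$. Our proofs use neither result.

### 1.2 Notation

Let $[p]=\{1,\dots,p\}$. The vector $X\in[q]^p$ has law $\mu$, and $X_S$ is its subvector indexed by $S$. We abbreviate $T\cup\{j\}$ and $T\setminus\{j\}$ to $T+j$ and $T-j$. Norms, inner products and distances of functions are those of $L^2(\mu)$. For a vector $w$, put $w(S)=\sum_{j\in S}w_j$. The alphabet size $q\ge2$ is fixed. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\alpha$ and $q$.

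## 2. Weakly Dependent Distribution Modeling

We observe independent copies $X^{(1)},\dots,X^{(n)}$ of $X$. For a class $\mathcal P$, let $n^*(\mathcal P,\varepsilon)$ be the least $n$ for which some estimator, possibly randomized, satisfies $\mathrm{TV}(\mu,\widehat\mu)\le\varepsilon$ with probability at least $2/3$ for every $\mu\in\mathcal P$.

### 2.1 Dobrushin Distributions

**Condition 2.1 (Total influence).** For each $j$, the conditional law of $X_j$ given the other coordinates has a version $\gamma_j(\cdot\mid x)$, defined for all $x\in[q]^p$ and not depending on $x_j$, such that the influences

$$
\Gamma_{jl}=\max\{\mathrm{TV}(\gamma_j(\cdot\mid x),\gamma_j(\cdot\mid x')):\ x,x'\text{ differ only at }l\}
$$

satisfy $\max_j\sum_l\Gamma_{jl}\le\alpha$.

We write $\mathcal D(\alpha)$ for this class. Its members need not have full support. Our sharpest bounds concern the subclass $\mathcal D(\alpha,b)$ that also satisfies the following condition.

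**Condition 2.2 (Lower bound).** For all $j$ and $a$, we have $\mathbb P(X_j=a\mid X_{[p]-j})\ge b>0$ almost surely.

For $\alpha<1$, define

$$
B=\frac{\alpha}{1-\alpha},\qquad L=1+B+B^2,\qquad K=\frac4{(1-\alpha^2)^2},\qquad \kappa=e^{-KB}.
$$

Condition 2.1 enters the upper bound only through the following consequence of Dobrushin's comparison argument. Section B.1 contains a proof.

**Lemma 2.3.** *Let $\mu\in\mathcal D(\alpha)$ with $\alpha<1$. There is a matrix $D$ with zero diagonal, entries in $[0,\alpha]$ and row sums at most $B$ that has the following property. Put $c_{jl}=\sqrt{D_{jl}D_{lj}}$. For distinct $j,l\notin T$ and every function $\varphi$ of $X_{T+l}$,*

$$
\operatorname{Var}\big(\mathbb E[\varphi\mid X_{T+j}]\mid X_T\big)\le c_{jl}^2\operatorname{Var}(\varphi\mid X_T).
$$

*In particular, given $X_T$, a function of $X_{T+j}$ and a function of $X_{T+l}$ have correlation at most $c_{jl}$.*

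### 2.2 Random-Order Distribution Regression

For $U\subseteq[p]$ and nonnegative weights $w$, let

$$
\mathcal V(U,w,k)=\operatorname{span}\{\text{functions of }x_S:\ S\subseteq U,\ w(S)\le k\}.
$$

Given an integer $k\ge1$, call $w\in\{0,\dots,p\}^p$ *admissible* if $\sum_j4^{-w_j}\le Lk$. Influential coordinates will receive small weights.

The estimator has parameters $k$, $b\in(0,1]$ and $\varepsilon$. It uses the loss $\ell(z,y)=z-y\log z$.

1. Order the coordinates uniformly at random. Let $U_i$ be the set of predecessors of $i$.
2. For each $i$ and $a$, find $Q_{ia}$ minimizing
$$
\frac1n\sum_{t=1}^n\ell\big(Q(X^{(t)}),\mathbf 1\{X_i^{(t)}=a\}\big)
$$
to within $\varepsilon^2/(4pq)$, over those $Q\in\mathcal Q_i$ that are at least $b/2$ at every sample point.
3. Clip $Q_{ia}$ to $[b/2,1]$ to obtain $\widehat u_{ia}$, and output
$$
\widehat\mu(x)=\prod_{i=1}^p\frac{\widehat u_{i,x_i}(x_{U_i})}{\sum_a\widehat u_{ia}(x_{U_i})}.
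$$

We consider two choices of $\mathcal Q_i$. The *weighted estimator* uses the union of $\mathcal V(U_i,w,2k)$ over all admissible $w$. The *low-degree estimator* uses the span of all functions of at most $(L+2)k$ coordinates in $U_i$. The second class contains the first, because an admissible $w$ has at most $Lk$ zero entries. Neither estimator needs to know the influences.

## 3. Theoretical Limits of Learning under Weak Dependence

### 3.1 Sample Complexity in Total Variation Distance

We first state the upper bound, which holds in Kullback–Leibler divergence. It is proved in Section A.1.

**Theorem 3.1.** *Let $0<\alpha<1$ and $0<\varepsilon<1$. Assume one of the following.*

*(i) $\mu\in\mathcal D(\alpha,b)$ for a given $b$.*

*(ii) $\mu\in\mathcal D(\alpha)$, in which case set $b=(\varepsilon^2/(48pq))^2$.*

*Put*

$$
\Lambda=\log\frac4b,\qquad k=\left\lceil\left(\frac{1920\,qL\Lambda^2p}{\kappa^2\varepsilon^2}\right)^{1/3}\right\rceil .
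$$

*The weighted estimator satisfies $\mathbb E\,\mathrm{KL}(\mu\|\widehat\mu)\le\varepsilon^2$ whenever $n\ge e^{Ck}$. The low-degree estimator satisfies the same bound whenever $n\ge(2+p/k)^{Ck}$, and can then be computed in time polynomial in $n$.*

*Remark 3.2.* The approximation error in the proof is of order $p/k^3$. Informally, the three factors of $1/k$ arise as follows. Outside its $O(k)$ most influential coordinates, a conditional probability has squared influences summing to $O(1/k)$. Truncation at degree $k$ gains a second factor. Finally, a given set of $k$ coordinates precedes the target in a random order with probability $1/(k+1)$. The main work is to recover the last two gains when $\mu$ is not a product measure.

For the lower bounds, recall that a statistical query of tolerance $\tau$ specifies a function $\varphi:[q]^p\to[-1,1]$ and receives any number within $\tau$ of $\mathbb E_\mu\varphi$ (Kearns, 1998). The next theorem is proved in Section A.3.

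**Theorem 3.3.** *For each $\alpha\in(0,1)$ there are $c,\varepsilon_0>0$ such that the following hold for $1/p\le\varepsilon\le\varepsilon_0$ and $b\le1/(10q)$, with $k_*=(p/\varepsilon^2)^{1/3}$.*

*(a) $n^*(\mathcal D(\alpha,b),\varepsilon)\ge e^{ck_*}$.*

*(b) If an algorithm learns $\mathcal D(\alpha,b)$ to error $\varepsilon$ with probability $2/3$ from $N_0$ statistical queries of tolerance $\tau$, then $N_0/\tau^2\ge(2+p/k_*)^{ck_*}$.*

Applying Theorem 3.1 with $\varepsilon/2$, followed by Pinsker's and Markov's inequalities, gives the sample complexity.

**Corollary 3.4.** *Fix $\alpha\in(0,1)$ and $b\le1/(10q)$. Uniformly over $1/p\le\varepsilon\le\varepsilon_0$,*

$$
\log n^*(\mathcal D(\alpha,b),\varepsilon)=\Theta_{\alpha,b,q}\big((p/\varepsilon^2)^{1/3}\big),
$$

$$
c\,(p/\varepsilon^2)^{1/3}\le\log n^*(\mathcal D(\alpha),\varepsilon)\le C\,(p/\varepsilon^2)^{1/3}\log^{2/3}p .
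$$

**Example 3.5.** Let $p\to\infty$ with $n$, and keep $\alpha$ and $b$ fixed as above. Uniformly consistent estimation over $\mathcal D(\alpha,b)$ is possible if and only if $p=o(\log^3n)$. Sufficiency follows from Theorem 3.1 with $\varepsilon\to0$ slowly. Necessity follows by applying Theorem 3.3(a) at every small fixed $\varepsilon$.

### 3.2 Application to Models with Hidden Variables

Marginalization can create interactions of high order even in a pairwise model. The conclusion of Lemma 2.3, however, passes to a subvector by taking a principal submatrix of $D$. This gives the following.

**Corollary 3.6.** *Theorem 3.1 remains true when Condition 2.1 is assumed for a larger finite vector of which $X$ is a $p$-dimensional subvector. The bounds do not depend on the number of hidden coordinates.*

### 3.3 Sharpness of Dobrushin's Threshold

One might expect any constant bound on the total influence to give a subexponential rate. The next result, proved in Section A.4, rules this out for every constant larger than one.

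**Theorem 3.7.** *For each $\alpha>1$ there are $c,\varepsilon_1>0$ such that $n^*(\mathcal D(\alpha,1/(10q)),\varepsilon_1)\ge e^{cp}$ for all large $p$.*

We do not settle the critical case $\alpha=1$, or whether the factor $\log^{2/3}p$ in Corollary 3.4 is needed. We have not optimized the dependence of the constants on $\alpha$.

---

# Supplementary Material

Section A proves the main results, and Section B proves the supporting lemmas. Both use the following notation.

For $\rho\in[0,1]^U$, write $R\sim\rho$ for the random subset of $U$ that contains each $j$ independently with probability $\rho_j$. The multilinear extension of a set function $F$ is $\overline F(\rho)=\mathbb E_{R\sim\rho}F(R)$. Its partial derivatives are

$$
\partial_l\overline F(\rho)=\mathbb E_{R\sim\rho}[F(R+l)-F(R-l)].
$$

If $F$ is defined only on sets avoiding certain indices, those indices are omitted from $R$.

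A *family* on $U$ is a collection $f=(f_R)_{R\subseteq U}$ in which $f_R$ is a function of $X_R$. For a family $f$ and a vector $h$, define

$$
A_hf_R=\sum_{j\in R}h_j(f_R-f_{R-j}).
$$

For distinct $j,l\notin T$, also define

$$
e_j(T)=\|f_{T+j}-f_T\|^2,\qquad z_{jl}(T)=\langle f_{T+j}-f_T,\ f_{T+l}-f_T\rangle .
$$

The family to which $e_j$ and $z_{jl}$ refer is specified in each proof.

## A. Proofs of Main Results

### A.1 Proof of Theorem 3.1

Put $\beta=0$ in case (i) and $\beta=b$ in case (ii). For fixed $i$ and $a$, define two families on $[p]-i$:

$$
u_R=\mathbb P(X_i=a\mid X_R),\qquad v_R=\sqrt{u_R+\beta-b/2}.
$$

In both cases,

$$
\tfrac12\max(u_R,b)\le v_R^2\le2. \tag{1}
$$

Let $M=D+D^2$, and let $Y_i=\sum_jM_{ji}$ be its $i$th column sum. The row sums of $M$ are at most $B+B^2$, so $\sum_iY_i\le Lp$.

**Proposition A.1.** *For each $i$ there is an admissible $w$ such that, for every $a$,*

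$$
\mathbb E\,\operatorname{dist}\big(v_{U_i},\mathcal V(U_i,w,k)\big)^2\le\frac{80\Lambda Y_i}{\kappa^2k^3},
$$

*where the expectation is over the random order.*

We prove this in Section A.2, and first deduce the theorem from it.

*Reduction to regression.* Let $d(u,z)=u\log(u/z)-u+z$. This is the excess expected loss of predicting $z$ for a binary response with mean $u$. The chain rule for KL, together with $\log Z\le Z-1$ for each normalizing sum $Z$, gives

$$
\mathrm{KL}(\mu\|\widehat\mu)\le\sum_{i,a}\mathbb E_\mu\, d(u_{U_i},\widehat u_{ia}). \tag{2}
$$

*Approximation error.* Fix the order, $i$ and $a$. Let $P\in\mathcal V(U_i,w,k)$ be closest to $v_{U_i}$, and put $Q^*=P^2+b/2$. Then $Q^*\in\mathcal V(U_i,w,2k)$ and $Q^*\ge b/2$ everywhere, so $Q^*$ is feasible for both estimators.

The function $x\mapsto2x^2\log x-x^2+1$ and its derivative vanish at $1$, and its second derivative is $4+4\log x$. Taylor's theorem with $x=\sqrt{u/z}$ therefore gives

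$$
d(u,z)\le\big(2+\log_+(u/z)\big)(\sqrt u-\sqrt z)^2 .
$$

For $u\le1$ and $z\ge b/2$, the first factor is at most $3\Lambda$. Since $x\mapsto\sqrt{x^2+b/2}$ is $1$-Lipschitz, we also have $|\sqrt{Q^*}-\sqrt{u_{U_i}}|\le|P-v_{U_i}|+\sqrt\beta$. Hence

$$
\mathbb E_\mu\,d(u_{U_i},Q^*)\le6\Lambda\big(\|P-v_{U_i}\|^2+\beta\big).
$$

Sum over $i,a$ and average over the order. By Proposition A.1, the result is at most

$$
\frac{480\,qL\Lambda^2p}{\kappa^2k^3}+6\Lambda pq\beta\le\frac{\varepsilon^2}4+\frac{\varepsilon^2}4. \tag{3}
$$

For the second term in case (ii), we used $\Lambda\le2/\sqrt b$.

*Estimation error.* The class $\mathcal Q_i$ is a union of at most $(p+1)^p$ vector spaces. Let $N$ be their largest dimension. For an admissible $w$,

$$
\dim\mathcal V(U_i,w,2k)\le\sum_{S:\,w(S)\le2k}q^{|S|}\le4^{2k}\prod_j(1+q4^{-w_j})\le16^ke^{qLk}.
$$

So $N\le e^{Ck}$ for the weighted estimator. For the low-degree estimator, put $m=(L+2)k$ and $\theta=m/(m+qp)$. Then

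$$
N\le\theta^{-m}(1+q\theta)^p\le\big(e(1+qp/m)\big)^m\le(2+p/k)^{Ck}.
$$

Write $[Q]$ for $Q$ clipped to $[b/2,1]$. As $Q$ ranges over one of these spaces, the functions $[Q]$ and $\mathbf 1\{x_i=a\}\log[Q]$ are bounded by $\Lambda$ in absolute value and form VC-subgraph classes of index $O(N)$. Their $L^2$ covering numbers at radius $\eta\Lambda$ are thus at most $(C/\eta)^{CN}$ under every probability measure (van der Vaart and Wellner, 1996, Section 2.6). By Dudley's entropy bound, the expected supremum over $Q\in\mathcal Q_i$ of the difference between the empirical and population losses of $[Q]$ is at most

$$
\Delta_n=C\Lambda\sqrt{\frac{N+p\log(p+1)}n}.
$$

At a sample point, clipping a feasible $Q$ can only lower its value to $1$, and this does not increase $\ell$. So the empirical loss of $\widehat u_{ia}$ exceeds that of $Q^*$ by at most $\varepsilon^2/(4pq)$. As $Q^*$ does not depend on the sample, we obtain, for each order,

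$$
\mathbb E\,d(u_{U_i},\widehat u_{ia})\le\mathbb E_\mu\,d(u_{U_i},Q^*)+\frac{\varepsilon^2}{4pq}+\Delta_n .
$$

With (2) and (3), this gives $\mathbb E\,\mathrm{KL}(\mu\|\widehat\mu)\le3\varepsilon^2/4+pq\Delta_n$. Because $\Lambda pq/\varepsilon^2\le k^3$, the stated sample sizes make the last term at most $\varepsilon^2/4$.

*Running time.* For the low-degree estimator, the vector $z=(Q(X^{(t)}))_{t\le n}$ ranges over an explicit subspace of $\mathbb R^n$. The constant $Q=1$ has loss $1$, and $\ell(z_t,y)\ge z_t/2$, so we may restrict to $b/2\le z_t\le2n$. Within the subspace, this region contains a ball of radius $1/2$ around the all-ones vector. The objective is convex and $(2/b)$-Lipschitz there. The ellipsoid method reaches the required accuracy in time polynomial in $n$, $N$ and $\log(pq/(b\varepsilon))$, and the coefficients of $Q$ follow by linear algebra. ∎

### A.2 Proof of Proposition A.1

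Throughout this section, $e_j$ and $z_{jl}$ refer to the family $v$, and the indices $j,l$ differ from $i$. Put

$$
\tau_{jl}=c_{ij}c_{jl}c_{li},\qquad H(T)=-\mathbb E\log v_T^2 .
$$

Note that $\mathbb E[v_R^2\mid X_T]=v_T^2$ for $T\subseteq R$. By Jensen's inequality, $H$ is increasing. By (1), its values lie in an interval of length $\Lambda$.

*Step 1: local estimates.* We claim that, for distinct $j,l\notin T$,

$$
e_j(T)\le2c_{ij}^2, \tag{4}
$$

$$
e_j(T+l)-e_j(T)\ge-4\tau_{jl}, \tag{5}
$$

$$
z_{jl}(T)\le2\tau_{jl}+\tfrac12c_{ij}^2\big(H(T+l)-H(T)\big). \tag{6}
$$

Write $\mathbb E_T$ and $\operatorname{Var}_T$ for conditioning on $X_T$, and put $\zeta_j=v_{T+j}-v_T$. Lemma 2.3, applied to $\mathbf 1\{X_i=a\}$, and (1) give

$$
\mathbb E_T\zeta_j^2\le\frac{\operatorname{Var}_T(u_{T+j})}{v_T^2}\le\frac{c_{ij}^2u_T}{v_T^2}\le2c_{ij}^2. \tag{7}
$$

This proves (4).

For (5), let $\widetilde v=(\mathbb E[v_{T+l}^2\mid X_{T+j}])^{1/2}$. The map $(x,y)\mapsto(\sqrt x-\sqrt y)^2$ is jointly convex. Conditioning on $X_{T+j}$ therefore gives

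$$
e_j(T+l)=\|v_{T+j+l}-v_{T+l}\|^2\ge\|v_{T+j}-\widetilde v\|^2 .
$$

Two applications of Lemma 2.3 give

$$
\mathbb E_T(\widetilde v-v_T)^2\le\frac{\operatorname{Var}_T(\mathbb E[u_{T+l}\mid X_{T+j}])}{v_T^2}\le2c_{jl}^2c_{li}^2 .
$$

Hence $e_j(T+l)\ge\|\zeta_j\|^2-2\|\zeta_j\|\,\|\widetilde v-v_T\|\ge e_j(T)-4\tau_{jl}$.

For (6), Lemma 2.3 and (7) bound the conditional covariance of $\zeta_j$ and $\zeta_l$ by $2\tau_{jl}$. It remains to bound the product of their conditional means. From $\mathbb E_T(v_T+\zeta_j)^2=v_T^2$ we get $\mathbb E_T\zeta_j=-\mathbb E_T\zeta_j^2/(2v_T)\le0$, and likewise for $l$. Therefore

$$
\mathbb E_T\zeta_j\,\mathbb E_T\zeta_l=\frac{\mathbb E_T\zeta_j^2}{2}\,\mathbb E_T\Big[1-\frac{v_{T+l}}{v_T}\Big]\le c_{ij}^2\,\mathbb E_T\log\frac{v_T}{v_{T+l}},
$$

where we used (7) and $1-x\le-\log x$. Taking expectations proves (6).

*Step 2: averaging over the revealed fraction.* We claim that, for every $J\subseteq[p]-i$ and $r\in[0,1]^{[p]-i}$,

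$$
\int_0^1\mathbb E_{R\sim sr}\|A_{\mathbf 1_J}v_R\|^2\,ds\le5\Lambda\sum_{j\in J}M_{ij}M_{ji}. \tag{8}
$$

By Lemma B.1 with $\rho=sr$, the integrand equals

$$
\sum_{j\in J}\rho_j\Big[\overline e_j+\sum_{l\in J-j}\rho_l\big(\partial_l\overline e_j+\overline z_{jl}\big)\Big].
$$

Let $H_j$ be the restriction of $H$ to sets avoiding $j$. By (6),

$$
\partial_l\overline e_j+\overline z_{jl}\le\big(\partial_l\overline e_j+4\tau_{jl}\big)+2\tau_{jl}+\tfrac12c_{ij}^2\,\partial_l\overline H_j .
$$

The right side is nonnegative, by (5) and the monotonicity of $H$. After substituting this bound, we may therefore replace $\rho_j$ by $1$, replace the factor $\rho_l$ by $r_l$, and sum over all $l\notin\{i,j\}$. By the chain rule, the $j$th summand is at most

$$
\overline e_j(sr)+\frac d{ds}\overline e_j(sr)+\frac{c_{ij}^2}2\frac d{ds}\overline H_j(sr)+6\sum_l\tau_{jl}.
$$

By (4), its integral is at most $(4+\Lambda/2)c_{ij}^2+6\sum_l\tau_{jl}$.

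Now $c_{ij}^2=D_{ij}D_{ji}$. The arithmetic–geometric mean inequality gives $2\tau_{jl}\le D_{ij}D_{jl}D_{li}+D_{il}D_{lj}D_{ji}$, so

$$
2\sum_l\tau_{jl}\le D_{ij}(D^2)_{ji}+(D^2)_{ij}D_{ji}.
$$

Since $\Lambda\ge1$ and $M=D+D^2$, inequality (8) follows.

*Step 3: choice of weights.* For $j\in[p]$, let $w_j$ be the number of integers $m\ge0$ such that

$$
M_{ij}+1/p\le4^{-m}/k .
$$

Then $w_j\le1+\log_4p\le p$. The displayed inequality fails at $m=w_j$, so $\sum_j4^{-w_j}\le k\sum_j(M_{ij}+1/p)\le Lk$. Thus $w$ is admissible.

On $[p]-i$ we have $w=\sum_{m\ge0}\mathbf 1_{J_m}$, where $J_m=\{j\ne i:w_j>m\}$. Every $j\in J_m$ has $M_{ij}\le4^{-m}/k$. By (8) and Minkowski's inequality, for every $r$,

$$
\int_0^1\mathbb E_{R\sim sr}\|A_wv_R\|^2\,ds\le\Big(\sum_{m\ge0}\sqrt{5\Lambda4^{-m}Y_i/k}\Big)^2=\frac{20\Lambda Y_i}k. \tag{9}
$$

*Step 4: conclusion.* Generate the random order from independent uniform labels in $[0,1]$. Given that $i$ has label $s$, the set $U_i$ contains each other index independently with probability $s$. Retaining each $j\in U_i$ with probability $r_j(t)=e^{-w_jt}$ then produces $R\sim sr(t)$. With $\lambda=\kappa k/2$, Lemma B.3 and (9) give

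$$
\mathbb E\operatorname{dist}\big(v_{U_i},\mathcal V(U_i,w,k)\big)^2
\le\frac1\lambda\int_0^\infty e^{-\lambda t}\int_0^1\mathbb E_{R\sim sr(t)}\|A_wv_R\|^2\,ds\,dt
\le\frac{20\Lambda Y_i}{\lambda^2k}.
$$

This is the stated bound. ∎

### A.3 Proof of Theorem 3.3

Here and in Section A.4, it suffices to construct laws on $\{\pm1\}^p$ whose conditional probabilities are at least $1/10$. To pass to the alphabet $[q]$, replace $-1$ by the symbol $1$ and each $+1$ by an independent uniform symbol in $\{2,\dots,q\}$. This preserves influences, total variation and KL divergence. It also turns each statistical query on $[q]^p$ into one on $\{\pm1\}^p$. Coordinates not used in a construction are independent uniform signs.

We use two known facts.

- *Fano's inequality.* Suppose the members of a finite family $\mathcal F$ are pairwise more than $2\varepsilon$ apart in total variation, and each has KL divergence at most $1/2$ from a common law. Then learning $\mathcal F$ requires $n/2+\log2\ge\frac23\log|\mathcal F|$.
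- *Tensorization* (Kontorovich, 2025). There is a universal $c_0>0$ such that $\mathrm{TV}(P^{\otimes m},Q^{\otimes m})\ge c_0\min\{1,\sqrt m\,\mathrm{TV}(P,Q)\}$.

Set $k=\lfloor c_1(\alpha^2p/\varepsilon^2)^{1/3}\rfloor$ and $\eta=\alpha/k$, with $c_1\le1/4$. Since $\varepsilon\ge1/p$, we have $k\le p/4$. Choose a prime $m\in(p/(2k),p/k]$. Provided $k\ge1$,

$$
\frac{\varepsilon^2}{4c_1^3}\le(m-1)\eta^2\le m\eta^2\le\frac{8\varepsilon^2}{c_1^3}.
$$

Taking first $c_1$ and then $\varepsilon_0$ small enough ensures

$$
k\ge10,\qquad m\eta^2\le\tfrac12,\qquad c_0\sqrt{m-1}\,\eta/4>2\varepsilon. \tag{10}
$$

Both constructions are products of blocks of size $k$. Each block is uniform or has law $2^{-k}(1+\eta g)$, where $g$ is a balanced $\pm1$-valued function. Every conditional probability then lies in $[(1-\eta)/2,(1+\eta)/2]$. Influences are at most $\eta$ within a block and vanish between blocks, so Condition 2.1 holds.

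*(a)* For $\sigma:\{\pm1\}^{k-1}\to\{\pm1\}$, let

$$
\nu_\sigma(x)=2^{-k}\big(1+\eta x_1\sigma(x_2,\dots,x_k)\big).
$$

The Gilbert–Varshamov bound provides at least $\exp(2^k/16)$ functions $\sigma$ that pairwise differ on at least a quarter of their domain. For any two of them, $\mathrm{TV}(\nu_\sigma,\nu_{\sigma'})\ge\eta/4$. By tensorization and (10), the laws $\nu_\sigma^{\otimes m}$ are more than $2\varepsilon$ apart. Each has KL divergence at most $m\eta^2\le1/2$ from the uniform law. Fano's inequality gives $n\ge2^{k-4}$, which proves (a).

*(b)* We use the orthogonality method of Blum et al. (1994). Index $km$ coordinates by $[k]\times\mathbb F_m$. For $s\in\mathbb F_m^k$ with $s_1=0$ and for $z\in\mathbb F_m$, let

$$
\chi_{s,z}(x)=\prod_{a=1}^kx_{(a,\,z+s_a)} .
$$

Let $\mu_s$ have density $1+f_s=\prod_{z\ne0}(1+\eta\chi_{s,z})$ with respect to the uniform law.

Each monomial of $f_s$ corresponds to a nonempty $Z\subseteq\mathbb F_m\setminus\{0\}$, and uses the coordinates $Z+s_a$ in row $a$. Suppose $f_s$ and $f_{s'}$ share a monomial, with $s\ne s'$. Row $1$ shows that it comes from the same set $Z$ in both. Another row shows that $Z$ is invariant under a nonzero shift, which is impossible because $m$ is prime. Thus the $m^{k-1}$ functions $f_s$ have disjoint sets of monomials. Under the uniform law they are orthogonal, with squared norms $(1+\eta^2)^{m-1}-1<1$.

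The signs $(\chi_{s,z})_{z\ne0}$ are independent with mean $\eta$ under $\mu_s$. By the disjointness just proved, they are independent and uniform under $\mu_{s'}$. Tensorization and (10) give $\mathrm{TV}(\mu_s,\mu_{s'})>2\varepsilon$.

Let the oracle answer with the uniform expectation whenever that answer is valid. Fix the algorithm's randomness, and consider the run in which all answers are uniform expectations. By Bessel's inequality, each answer is invalid for at most $\tau^{-2}$ values of $s$. The output of this run is within $\varepsilon$ of at most one $\mu_s$. Averaging over $s$ and the randomness gives

$$
N_0\tau^{-2}+1\ge\tfrac23m^{k-1}.
$$

Since $m\ge\max\{3,p/(2k)\}$ and $k$ is of order $k_*$, this proves (b). ∎

### A.4 Proof of Theorem 3.7

The classes grow with $\alpha$, so assume $1<\alpha\le1.05$. We start from Curie–Weiss blocks just past their phase transition. A weak potential aligns the blocks with the words of a code, and we then vary the weights of the codewords independently.

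*Constants.* Put $\beta_0=(1+\alpha)/2$. The Curie–Weiss law on $\{\pm1\}^m$ is proportional to $\exp\{\beta_0(\sum_ix_i)^2/(2m)\}$. Since $\beta_0>1$, the absolute value of $m^{-1}\sum_ix_i$ converges in probability to a positive constant (Ellis, 1985). By symmetry, there is $\theta\in(0,1/2)$ such that $m^{-1}\sum_ix_i\ge2\theta$ with probability at least $1/3$ for all large $m$. Set

$$
L_0=\frac{32}{\theta^2},\qquad\delta=\frac{\alpha-1}{8L_0},\qquad\eta=\frac{\theta(\alpha-1)}{16L_0},
$$

and fix such an $m$ with $e^{\delta\theta^2m}\ge6$. We may assume $p=Nm$. Let $\nu\propto e^{H_0}$ be the product of $N$ such blocks.

*The code.* For large $N$, there is a multiplicative subgroup $\mathcal C\subseteq\{\pm1\}^N$ of size at least $e^{cN}$ whose nonidentity elements have coordinate averages at most $\theta^2/32$ in absolute value. To see this, take a small constant times $N$ uniform generators, and apply Hoeffding's inequality and a union bound to their nonempty products.

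Regard each $y\in\mathcal C$ as a vector in $\{\pm1\}^p$ that is constant on blocks, and put $t_y(x)=p^{-1}\sum_ix_iy_i$. Suppose $r$ codewords satisfy $|t_y(x)|\ge\theta/4$. Their normalized Gram matrix has norm at most $1+r\theta^2/32$, so $r\theta^2/16\le1+r\theta^2/32$. Hence

$$
\#\{y\in\mathcal C:|t_y(x)|\ge\theta/4\}\le L_0\qquad\text{for every }x. \tag{11}
$$

*The distributions.* Define

$$
H_1=\delta p\sum_{y\in\mathcal C}(|t_y|-\theta)_+^2,\qquad\mu_0=\frac{e^{H_1}\nu}{\mathbb E_\nu e^{H_1}} .
$$

If every block has average at least $2\theta$, the identity codeword gives $H_1\ge\delta p\theta^2$. Thus $\mathbb E_\nu e^{H_1}\ge(6/3)^N\ge2$. Since $H_1=0$ when $\max_y|t_y|\le\theta$,

$$
\mu_0\big(\max_y|t_y|>\theta\big)\ge\tfrac12. \tag{12}
$$

The law $\mu_0$ is invariant under $x\mapsto-x$ and under coordinatewise multiplication by any codeword.

Let $\psi$ be the odd function that equals $0$ on $[0,\theta/2]$, equals $1$ on $[\theta,1]$, and is linear in between. For $\sigma\in\{\pm1\}^{\mathcal C}$, put

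$$
f_\sigma=\sum_y\sigma_y\psi(t_y),\qquad\mu_\sigma=(1+\eta f_\sigma)\mu_0 .
$$

By (11), $\eta|f_\sigma|\le\eta L_0\le1/2$. Since $f_\sigma$ is odd, $\mu_\sigma$ is a probability measure, and $\mathrm{KL}(\mu_\sigma\|\mu_0)\le1/4$.

*Influences.* Let $\nabla_iF$ be half the difference between the values of $F$ at $x_i=1$ and $x_i=-1$. A law proportional to $e^F$ has conditional probabilities $(1\pm\tanh\nabla_iF)/2$. Its influences therefore satisfy $\Gamma_{ij}\le\max|\nabla_i\nabla_jF|$ for $j\ne i$.

For $\mu_\sigma$, take $F=H_0+H_1+H_2$ with $H_2=\log(1+\eta f_\sigma)$. Flipping at most two coordinates moves each $t_y$ by at most $4/p$, which is at most $\theta/4$ for large $p$. By (11), at most $L_0$ codewords contribute to any first or second difference. Consequently:

- $\nabla_i\nabla_jH_0$ equals $\beta_0/m$ within a block and $0$ otherwise, and $|\nabla_iH_0|\le\beta_0$;
- $|\nabla_i\nabla_jH_1|\le2\delta L_0/p$ and $|\nabla_iH_1|\le2\delta L_0$;
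- both $|\nabla_i\nabla_jH_2|$ and $|\nabla_iH_2|$ are at most $4\eta L_0/(\theta p)$.

So each row sum of $\Gamma$, and also $|\nabla_iF|$, is at most

$$
\beta_0+2\delta L_0+4\eta L_0/\theta=\alpha .
$$

The conditional probabilities are at least $(1+e^{2\alpha})^{-1}\ge1/10$.

*Packing.* Fix $\sigma'$, draw $\sigma$ uniformly, and let $\Phi(\sigma)=\mathbb E_{\mu_0}|f_\sigma-f_{\sigma'}|$. At a point where $|t_y|>\theta$ for some $y$, averaging over $\sigma_y$ alone gives $\mathbb E|f_\sigma-f_{\sigma'}|\ge1$. By (12), $\mathbb E\Phi\ge1/2$.

By invariance, $\mathbb E_{\mu_0}|\psi(t_y)|$ is the same for all $y$. By (11), it is at most $L_0/|\mathcal C|$. Changing one sign thus changes $\Phi$ by at most $2L_0/|\mathcal C|$, and McDiarmid's inequality gives

$$
\mathbb P(\Phi\le1/4)\le\exp\{-|\mathcal C|/(32L_0^2)\}.
$$

Greedy selection yields at least $\exp\{|\mathcal C|/(32L_0^2)\}$ laws $\mu_\sigma$ that are pairwise more than $\eta/8$ apart in total variation. Fano's inequality with $\varepsilon_1=\eta/16$ gives $n\ge c|\mathcal C|$ for large $p$. This is exponential in $p$, because $m$ is fixed. ∎

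## B. Supporting Lemmas and Their Proofs

### B.1 Proof of Lemma 2.3

For $j\ne l$, set $D_{jl}=\min\{\alpha,\sum_{r\ge1}(\Gamma^r)_{jl}\}$, and set $D_{jj}=0$. The row sums are at most $B$.

Fix $x_T$ of positive probability, and two values of $X_l$ of positive conditional probability. Both resulting conditional laws are stationary for the random-scan Gibbs sampler on the coordinates outside $T+l$. Couple two copies of the sampler by updating the same coordinate with an optimal coupling. Started from any coupling of the two laws, a Cesàro limit gives a stationary coupling of them.

Let $d_m$ be the probability of disagreement at coordinate $m$ in this coupling. Then $d_l=1$, $d_m=0$ for $m\in T$, and stationarity gives $d_m\le\sum_r\Gamma_{mr}d_r$ for every other $m$. In particular $d_j\le\alpha$. Iterating $d\le\mathbf 1_{\{l\}}+\Gamma d$ gives $d_j\le\sum_{r\ge1}(\Gamma^r)_{jl}$. Hence $d_j\le D_{jl}$.

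Now work under $\mu(\cdot\mid x_T)$, and measure oscillations on the supports. Conditional expectation given $X_l$ multiplies the oscillation of a function of $X_j$ by at most $D_{jl}$. The same holds with $j$ and $l$ exchanged. So the positive semidefinite operator $\varphi\mapsto\mathbb E[\mathbb E[\varphi\mid X_j]\mid X_l]$ multiplies the oscillation of a function of $X_l$ by at most $D_{jl}D_{lj}$. Its eigenvalues on mean-zero functions are therefore at most $c_{jl}^2$, which is the variance bound. The correlation bound follows from Cauchy–Schwarz. ∎

### B.2 Lemma B.1 and Its Proof

**Lemma B.1.** *For every family $f$ and all $h$ and $\rho$,*

$$
\mathbb E_{R\sim\rho}\|A_hf_R\|^2=\sum_jh_j^2\rho_j\overline e_j+\sum_{j\ne l}h_jh_l\rho_j\rho_l\big(\partial_l\overline e_j+\overline z_{jl}\big),
$$

*where the last sum is over ordered pairs.*

*Proof.* Expand the square. The diagonal terms give the first sum. For $R=T+j+l$, we have

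$$
(f_R-f_{R-j})-(f_R-f_{R-l})=(f_{T+j}-f_T)-(f_{T+l}-f_T).
$$

Taking squared norms gives

$$
\langle f_R-f_{R-j},f_R-f_{R-l}\rangle=z_{jl}(T)+\frac{e_j(T+l)-e_j(T)}2+\frac{e_l(T+j)-e_l(T)}2 .
$$

Average over $T$, multiply by $h_jh_l\rho_j\rho_l$, and sum over ordered pairs. ∎

### B.3 Lemma B.2 and Its Proof

Under a product measure, random erasure damps functions of high degree exponentially. The next lemma extends this to Dobrushin distributions and arbitrary weights, losing only the factor $\kappa$ in the exponent.

**Lemma B.2.** *Let $\mu\in\mathcal D(\alpha)$ with $\alpha<1$. Let $g$ be a function of $X_U$ orthogonal to $\mathcal V(U,w,k)$, and put $g_R=\mathbb E[g\mid X_R]$. With $r_j(t)=e^{-w_jt}$ for $j\in U$,*

$$
\mathbb E_{R\sim r(t)}\|g_R\|^2\le e^{-\kappa kt}\|g\|^2\qquad(t\ge0).
$$

*Proof.* Assume $g\ne0$. In this proof, $e_j$ and $z_{jl}$ refer to the family $(g_R)$, and all indices lie in $U$.

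*Step 1: cross terms.* We show that, at every $\rho$,

$$
\overline z_{jl}\le\tfrac K2\big(D_{jl}\overline e_j+D_{lj}\overline e_l\big). \tag{13}
$$

Fix $T$ avoiding $j$ and $l$. Put $\theta=c_{jl}\le\alpha$, and define nonnegative numbers $x,y,x_0,y_0$ by

$$
x^2=e_j(T),\quad y^2=e_l(T),\quad x_0^2=\min\{e_j(T),e_j(T+l)\},\quad y_0^2=\min\{e_l(T),e_l(T+j)\}.
$$

We have the decomposition

$$
g_{T+j}-g_T=\mathbb E[g_{T+j+l}-g_{T+l}\mid X_{T+j}]+\mathbb E[g_{T+l}-g_T\mid X_{T+j}].
$$

The first term has norm at most $\sqrt{e_j(T+l)}$. By Lemma 2.3, the second has norm at most $\theta y$. Thus $x\le x_0+\theta y$, and symmetrically $y\le y_0+\theta x$. Solving these inequalities and using Lemma 2.3 once more,

$$
z_{jl}(T)\le\theta xy\le\frac{\theta(x_0+\theta y_0)(y_0+\theta x_0)}{(1-\theta^2)^2}\le\frac{2\theta x_0y_0+\theta^2(x_0^2+y_0^2)}{(1-\alpha^2)^2}.
$$

Since $\theta^2=D_{jl}D_{lj}$, each of the two terms in the last numerator is at most $D_{jl}x_0^2+D_{lj}y_0^2$. The averages of $x_0^2$ and $y_0^2$ over $T$ are at most $\overline e_j$ and $\overline e_l$. This proves (13).

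*Step 2: a slowed erasure process.* Define $\rho(t)$ by $\rho_j(0)=1$ and

$$
\rho_j'=-h_j\rho_j,\qquad h_j=w_j\exp\Big\{-K\sum_lD_{jl}(1-\rho_l)\Big\}.
$$

The solution exists for all $t\ge0$ and stays in $(0,1]^U$. We have $\kappa w_j\le h_j\le w_j$, and hence

$$
e^{-w_jt}\le\rho_j(t)\le e^{-\kappa w_jt}. \tag{14}
$$

Moreover, $-h_j'=Kh_j\sum_lD_{jl}h_l\rho_l$.

Let $F(R)=\|g_R\|^2$ and $I(t)=\overline F(\rho(t))$. Then $I(t)>0$, because $R=U$ has positive probability. Orthogonality of martingale increments gives $\partial_j\overline F=\overline e_j$ and

$$
-I'=\sum_jh_j\rho_j\overline e_j=\mathbb E_{R\sim\rho}\langle g_R,A_hg_R\rangle. \tag{15}
$$

Differentiating again and applying Lemma B.1,

$$
\begin{aligned}
I''&=-\sum_jh_j'\rho_j\overline e_j+\sum_jh_j^2\rho_j\overline e_j+\sum_{j\ne l}h_jh_l\rho_j\rho_l\,\partial_l\overline e_j\\
&=\mathbb E_{R\sim\rho}\|A_hg_R\|^2+\sum_{j\ne l}h_jh_l\rho_j\rho_l\big(KD_{jl}\overline e_j-\overline z_{jl}\big).
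\end{aligned}
$$

Pairing $(j,l)$ with $(l,j)$ and using (13) shows that the last sum is nonnegative. Cauchy–Schwarz in (15) now gives $(I')^2\le I\,I''$. Thus $\log I$ is convex.

*Step 3: comparison with large times.* The hypothesis on $g$ gives $F(R)=0$ whenever $w(R)\le k$. By (14), every other set $R$ has probability at most $e^{-\kappa ks}$ under $\rho(s)$. Hence $I(s)\le2^pe^{-\kappa ks}\|g\|^2$. For $s>t$, convexity yields

$$
I(t)\le I(0)^{1-t/s}I(s)^{t/s}\le2^{pt/s}e^{-\kappa kt}\|g\|^2 .
$$

Let $s\to\infty$. Finally, $F$ is increasing, so (14) gives $\overline F(r(t))\le I(t)$. ∎

### B.4 Lemma B.3 and Its Proof

**Lemma B.3.** *Let $\mu\in\mathcal D(\alpha)$ with $\alpha<1$, and put $\lambda=\kappa k/2$. For every family $f$ on $U$, with $r_j(t)=e^{-w_jt}$ for $j\in U$,*

$$
\operatorname{dist}\big(f_U,\mathcal V(U,w,k)\big)^2\le\frac1\lambda\int_0^\infty e^{-\lambda t}\,\mathbb E_{R\sim r(t)}\|A_wf_R\|^2\,dt .
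$$

*Proof.* Let $g$ be a function of $X_U$ with $\|g\|\le1$ that is orthogonal to $\mathcal V(U,w,k)$. Put $\phi(t)=\mathbb E_{R\sim r(t)}\langle f_R,g\rangle$, so that $\phi(0)=\langle f_U,g\rangle$. As $t\to\infty$, only the coordinates of weight zero remain. Every function of those coordinates lies in $\mathcal V(U,w,k)$, so $\phi(t)\to0$.

Since $A_wf_R$ is a function of $X_R$,

$$
-\phi'(t)=\mathbb E_{R\sim r(t)}\langle A_wf_R,g\rangle=\mathbb E_{R\sim r(t)}\langle A_wf_R,g_R\rangle .
$$

Cauchy–Schwarz and Lemma B.2 give

$$
|\langle f_U,g\rangle|\le\int_0^\infty e^{-\lambda t}\big(\mathbb E_{R\sim r(t)}\|A_wf_R\|^2\big)^{1/2}dt .
$$

Apply Cauchy–Schwarz with respect to $e^{-\lambda t}\,dt$, and take the supremum over $g$. ∎
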